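\documentclass{llncs}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\def\RR{{\mathbb{R}}}
\def\CC{{\mathcal{C}}}

\title{Partial $K$-means with $M$ outliers in dimension one:\\ A proof by a single exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Partial Min-Sum-of-Square Clustering (PMSSC) asks for an optimal $K$-means
clustering of $N$ points when up to $M$ of them may be discarded. Dupin and
Nielsen proved that unweighted instances on the line are solvable in
$O(KN^2(1+M))$ time and $O(KN(1+M))$ space. We give a simpler, self-contained
proof of this theorem. Each outlier is kept in the partition as a part of size
one. An exchange of two points preserves sizes, so one identity shows at once
that clusters do not interleave and that they enclose no outlier. The argument
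has no case distinction, and it uses neither nearest-centroid assignments nor
the corresponding result without outliers. The same viewpoint gives the same
bounds for partial $K$-medoids.

\vskip 0.15cm

\noindent{\textbf{Keywords}: Clustering; $K$-means; Outliers; Exchange argument;
Dynamic Programming; Complexity}
\end{abstract}

\section{Introduction}

Min-Sum-of-Square Clustering (MSSC), or $K$-means, splits $N$ points into $K$
clusters so as to minimize the sum of the squared distances to the centroids.
It is NP-hard already for two clusters~\cite{aloise}, and already in the
plane~\cite{mahajan}. In dimension one (1D), optimal clusters consist of
consecutive points~\cite{fisher}. Dynamic Programming (DP) then finds them in
$O(KN^2)$ time~\cite{wang}; see~\cite{gronlund} for the history of this case
and for faster algorithms.

A few remote points can distort an MSSC solution. One remedy is to let the
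optimization discard some of the data, as in the trimmed $K$-means of
Cuesta-Albertos, Gordaliza and Matr\'an~\cite{cuesta}. Dupin and
Nielsen~\cite{dupin} studied the problem with at most $M$ discarded points
under the name Partial MSSC (PMSSC). Their main theorem solves unweighted 1D
instances in $O(KN^2(1+M))$ time and $O(KN(1+M))$ space. It rests on an interval
property which they prove in two stages: first the retained points are ordered
using the theory of MSSC, then outliers are excluded from the inside of the
clusters. Yu and Jin~\cite{yu} have since given a polynomial algorithm for the
weighted problem, with a larger running time. They too begin by ordering the
retained points alone.

In this paper, we prove the theorem of Dupin and Nielsen in one stage. An
outlier costs nothing, and neither does a singleton cluster. PMSSC is therefore
MSSC on the \emph{whole} set of points, with some additional parts whose size
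must be one. An exchange of two points respects such a constraint, and so
outliers need no argument of their own.

The tools are classical. Ordered or separated optimal partitions under size
constraints are known in partition theory~\cite{barnes} and in
microaggregation~\cite{domingo,stamm}, and the exchange below is the standard
device of that subject. Turning outliers into singletons is the folklore reason
why $(K+M)$-means is a relaxation of PMSSC. The DP recurrence is that
of~\cite{dupin}, and costs are evaluated by prefix sums as in~\cite{gronlund}.
Our contribution is to combine the first two ideas, by keeping the size
constraint that the relaxation drops. The proof of the main theorem relies on
no cited result.

Section 2 fixes the notation and writes outliers as singletons. Section 3
states the interval property, and Section 4 derives the algorithm and the main
theorem. Section 5 compares the proof with earlier ones and treats variants.
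Section 6 concludes. All proofs are given in the Appendix.

\section{Problem statement and notation}

Let $E=\{x_1<\dots<x_N\}\subset\RR$, and let $1\leqslant K\leqslant N$ and
$0\leqslant M<N$ be integers. We write $[\![a,b]\!]$ for the set of integers
from $a$ to $b$, and $E_i=\{x_1,\dots,x_i\}$, with $E_0=\emptyset$. An
\emph{interval} is a set $\CC_{j,i}=\{x_j,\dots,x_i\}$ with $j\leqslant i$.
As in~\cite{dupin}, time counts arithmetic operations and comparisons, and
space counts stored numbers.

A nonempty set $P\subset E$ with mean $\mu_P$ has cost
\begin{equation}\label{cost}
f(P)=\min_{c\in\RR}\sum_{x\in P}(x-c)^2=\sum_{x\in P}x^2-|P|\,\mu_P^2 .
\end{equation}
Unweighted PMSSC consists in discarding at most $M$ points of $E$ and
partitioning the others into $K$ nonempty clusters of minimum total cost.

A \emph{$(k,m)$-partition} of $E_i$ is a partition of $E_i$ into $k$ nonempty
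parts labeled ``cluster'' and $m$ parts of size one labeled ``outlier''. Its
cost is the sum of $f$ over \emph{all} its parts. Let $O_{i,k,m}$ be the least
cost of such a partition, with $O_{i,k,m}=+\infty$ if there is none, in
particular if $k<0$ or $m<0$. Since $f$ vanishes on singletons, the solutions
of PMSSC are the $(K,m)$-partitions of $E$ with $m\leqslant M$, with the same
costs. The optimal value of PMSSC is thus
\begin{equation}\label{opt}
\min_{m\in[\![0,M]\!]}O_{N,K,m},
\end{equation}
which is finite because $K\leqslant N$.

\section{Interval clustering property}

The next lemma is the only structural fact that we need. Its parts $P$ and $Q$
may be clusters or outliers, and the proof never asks which.

\begin{lemma}\label{lem:interval}
Let $P$ and $Q$ be distinct parts of a least-cost $(k,m)$-partition of $E_i$.
If $\mu_P\leqslant\mu_Q$, then $\max P<\min Q$. Consequently, every part is an
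interval.
\end{lemma}

\section{DP algorithm for unweighted PMSSC in 1D}

Let $c_{j,i}=f(\CC_{j,i})$. With the prefix sums $S_i=\sum_{l=1}^{i}x_l$ and
$T_i=\sum_{l=1}^{i}x_l^2$, formula (\ref{cost}) reads
\begin{equation}\label{prefix}
c_{j,i}=T_i-T_{j-1}-\frac{(S_i-S_{j-1})^2}{i-j+1}.
\end{equation}
By definition, $O_{0,0,0}=0$ and every other value $O_{0,k,m}$ is infinite.
One equation gives the rest of the table.

\begin{proposition}[Bellman equation]\label{prop:bellman}
For all $i\in[\![1,N]\!]$ and $k,m\geqslant0$,
\begin{equation}\label{bellman}
O_{i,k,m}=\min\Big(O_{i-1,k,m-1},\ \min_{j\in[\![1,i]\!]}\big(O_{j-1,k-1,m}+c_{j,i}\big)\Big).
\end{equation}
\end{proposition}

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1:} DP for unweighted PMSSC on the line\\
\hline
\quad sort $E$, compute $S_0,\dots,S_N$ and $T_0,\dots,T_N$, and set the values $O_{0,k,m}$\\
\quad \textbf{for} $i:=1$ to $N$\\
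\qquad \textbf{for} each $(k,m)\in[\![0,K]\!]\times[\![0,M]\!]$\\
\qquad\quad compute $O_{i,k,m}$ by (\ref{bellman}) and record a term attaining the minimum\\
\quad choose $m^*$ attaining the minimum in (\ref{opt})\\
\quad follow the records from $(N,K,m^*)$ to $(0,0,0)$; each gives an outlier $x_i$ or a cluster $\CC_{j,i}$\\
\textbf{return} $O_{N,K,m^*}$ with these clusters and outliers\\
\hline
\end{tabular}
\end{center}

This gives the main theorem, which is Theorem 2 of~\cite{dupin}.

\begin{theorem}\label{thm:main}
Algorithm 1 finds the optimal value and an optimal solution of every unweighted
1D instance of PMSSC in $O(KN^2(1+M))$ time and $O(KN(1+M))$ space. In
particular, the problem is solvable in polynomial time with $K$ and $M$ part of
the input.
\end{theorem}

\section{Discussions}

\subsection{Relations with earlier proofs}

In~\cite{dupin}, the interval property ends a chain of four statements. Optimal
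centroids are distinct (Lemma 2 there). Optimal MSSC clusters are intervals, by
induction on $K$ (Lemma 1). An optimal PMSSC solution is optimal for MSSC on the
points it retains (Proposition 1). Lastly, an enclosed outlier can be exchanged
with one end of its cluster or the other, depending on its side of the centroid
(Proposition 2).

The first three steps can be shortened with the ordering lemma of Yu and
Jin~\cite[Proposition 2.1 and Lemma 3.1]{yu}. One passes to a formulation with
$K$ centers, assigns each retained point to a nearest center with a rule for
ties, and splits clusters if some center is left unused. The fourth step is
still required, since that lemma also holds with weights, where outliers can be
enclosed. Yu and Jin optimize over enclosed outliers instead, and their time
bound becomes $O(KN^4)$ for PMSSC. A third route, in the spirit
of~\cite{cuesta}, fixes the centers and describes a cluster as the intersection
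of a Voronoi cell and a ball. It also compares centers with each other, then
retained points with discarded ones, and it has to settle ties on both kinds of
boundary.

Each of these routes has one argument for two clusters and another for a
cluster and an outlier. Here the identity (\ref{gain}) of the Appendix replaces
both. Ties need no attention, because its last two terms are positive even when
the means coincide. No cluster can become empty, because sizes never change.
This is the actual simplification. The other savings, prefix sums in place of
three propositions on cost updates and infinite values in place of boundary
equations, are routine.

\subsection{Recovering the original Bellman equations}

The table of~\cite{dupin} allows at most $m$ outliers, whereas ours has exactly
$m$. The two agree whenever $k\geqslant1$ and $i\geqslant k+m$. Indeed, a
solution with fewer than $m$ outliers then has a cluster with at least two
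points, and discarding one of them does not increase the minimum in
(\ref{cost}). For $i<k+m$, the original table simply stores zero.

The terms $O_{j-1,k-1,m}$ of (\ref{bellman}) are finite exactly for $j=m+1$ if
$k=1$, and for $j\geqslant k+m$ if $k\geqslant2$. Deleting the infinite terms
gives the recurrences of~\cite[Proposition 8]{dupin}. Our proof thus justifies
the original DP, and not only its complexity bounds.

\subsection{Repeated points and weights}

We took the points to be distinct, as in~\cite{dupin}. If repetitions are
allowed, the same exchange gives $\max P\leqslant\min Q$ in
Lemma~\ref{lem:interval}. Listing the parts by increasing mean then sorts the
data, so the parts are intervals once equal points are renumbered.
Proposition~\ref{prop:bellman} needs only one optimal partition into intervals,
and Theorem~\ref{thm:main} remains valid.

With unequal weights, an exchange can alter the total weight of a part, and the
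interval property fails. For the points $0,1,2,3$ with weights $1,10,10,2$ and
$K=M=1$, the unique optimum discards the point $1$~\cite[Section 3.1]{yu}.

\subsection{Extension to partial $K$-medoids}

Partial $K$-medoids replaces $f$ by $g(P)=\min_{c\in P}\sum_{x\in P}(x-c)^2$.
Singletons still cost nothing, so outliers can again be treated as parts. This
yields Theorem 3 of~\cite{dupin} without the additive $O(N^3)$ term in its
running time.

\begin{theorem}\label{thm:medoids}
Unweighted 1D instances of partial $K$-medoids with $M$ outliers are solvable
in $O(KN^2(1+M))$ time and $O(KN(1+M))$ space.
\end{theorem}

\section{Conclusions and perspectives}

Once outliers are written as parts of size one, the polynomial solvability of
unweighted PMSSC in 1D follows from formula (\ref{cost}). Applied to an exchange
of two points, it gives the interval property. Applied to an interval, it gives
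the costs used by the DP.

We have not tried to lower the running time of Theorem~\ref{thm:main}. The
matrix searching methods reviewed in~\cite{gronlund} are the natural tool for
the inner minimum of (\ref{bellman}). It would also be interesting to find a
comparably short proof for the weighted problem solved in~\cite{yu}.

\begin{thebibliography}{12}

\bibitem{aloise}
D.~Aloise, A.~Deshpande, P.~Hansen, and P.~Popat.
NP-hardness of Euclidean sum-of-squares clustering.
\emph{Machine Learning}, 75(2):245--248, 2009.

\bibitem{barnes}
E.~R. Barnes, A.~J. Hoffman, and U.~G. Rothblum.
Optimal partitions having disjoint convex and conic hulls.
\emph{Mathematical Programming}, 54:69--86, 1992.

\bibitem{cuesta}
J.~A. Cuesta-Albertos, A.~Gordaliza, and C.~Matr\'an.
Trimmed $k$-means: an attempt to robustify quantizers.
\emph{Annals of Statistics}, 25(2):553--576, 1997.

\bibitem{domingo}
J.~Domingo-Ferrer and J.~M. Mateo-Sanz.
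Practical data-oriented microaggregation for statistical disclosure control.
\emph{IEEE Transactions on Knowledge and Data Engineering}, 14(1):189--201, 2002.

\bibitem{dupin}
N.~Dupin and F.~Nielsen.
Partial $K$-means with $M$ outliers: Mathematical programs and complexity results.
In \emph{Optimization and Learning (OLA 2023)}, CCIS 1824. Springer, 2023.
arXiv:2302.05644.

\bibitem{fisher}
W.~D. Fisher.
On grouping for maximum homogeneity.
\emph{Journal of the American Statistical Association}, 53:789--798, 1958.

\bibitem{gronlund}
A.~Gr{\o}nlund, K.~G. Larsen, A.~Mathiasen, J.~S. Nielsen, S.~Schneider, and M.~Song.
Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D.
arXiv:1701.07204, 2017.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, 2nd edition, 1952.

\bibitem{mahajan}
M.~Mahajan, P.~Nimbhorkar, and K.~Varadarajan.
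The planar $k$-means problem is NP-hard.
\emph{Theoretical Computer Science}, 442:13--21, 2012.

\bibitem{stamm}
F.~I. Stamm and M.~T. Schaub.
Faster optimal univariate microaggregation.
\emph{Transactions on Machine Learning Research}, 2024. arXiv:2401.02381.

\bibitem{wang}
H.~Wang and M.~Song.
Ckmeans.1d.dp: Optimal $k$-means clustering in one dimension by dynamic programming.
\emph{The R Journal}, 3(2):29--33, 2011.

\bibitem{yu}
J.~Yu and B.~Jin.
Exact polynomial-time algorithms for weighted partial $k$-means with individual exclusion costs.
arXiv:2612.05325, 2026.

\end{thebibliography}

\section*{Appendix: proofs of the results}

\noindent\textbf{Proof of Lemma \ref{lem:interval}:}
Suppose that $\delta=p-q>0$ for some $p\in P$ and $q\in Q$, and exchange these
two points. All sizes are preserved, so with the same labels we obtain another
$(k,m)$-partition. The two means become $\mu_P-\delta/|P|$ and
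$\mu_Q+\delta/|Q|$, while the sum of the $x^2$ over $P\cup Q$ is unchanged. By
(\ref{cost}), the cost decreases by
\begin{equation}\label{gain}
\begin{split}
&|P|\Big(\mu_P-\frac{\delta}{|P|}\Big)^2+|Q|\Big(\mu_Q+\frac{\delta}{|Q|}\Big)^2
-|P|\,\mu_P^2-|Q|\,\mu_Q^2\\
&\qquad=\;2\delta(\mu_Q-\mu_P)+\frac{\delta^2}{|P|}+\frac{\delta^2}{|Q|}\;>\;0,
\end{split}
\end{equation}
a contradiction. Hence, of any two parts, one lies entirely to the left of the
other. Since the parts cover $E_i$, each is an interval. \hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Proposition \ref{prop:bellman}:}
Adding the outlier $x_i$ to a $(k,m-1)$-partition of $E_{i-1}$, or the cluster
$\CC_{j,i}$ to a $(k-1,m)$-partition of $E_{j-1}$, gives a $(k,m)$-partition of
$E_i$ and adds $0$ or $c_{j,i}$ to the cost. This proves ``$\leqslant$''.
Conversely, if $O_{i,k,m}$ is finite, a least-cost partition arises in one of
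these ways, because its part containing $x_i$ is an interval by
Lemma~\ref{lem:interval}. This proves ``$\geqslant$''. \hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
The right side of (\ref{bellman}) involves only first indices smaller than $i$,
so Algorithm 1 fills the table correctly. In at most $N$ steps, the records
produce a $(K,m^*)$-partition of $E$ whose cost is the optimum (\ref{opt}).
Sorting and prefix sums take $O(N^2)$ time and $O(N)$ space. There are
$(N+1)(K+1)(M+1)$ entries, each taking $O(1)$ space and, by (\ref{prefix}),
$O(N)$ time. The two bounds follow, and they are polynomial since
$K,M\leqslant N$. For rational data the numbers also have polynomial bit
length, as each finite entry is a sum of at most $K$ values (\ref{prefix}).
\hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm:medoids}:}
We use the rearrangement inequality~\cite[Theorem 368]{hlp}: among all pairings
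of two finite real sequences of equal length, the sum of products is largest
when both are sorted increasingly. Equivalently, the sum of squared differences
is then smallest.

Take a $(k,m)$-partition of $E_i$ of least cost for $g$. Number its parts
$P_1,\dots,P_r$ so that their medoids satisfy $a_1<\dots<a_r$. Cut $E_i$ from
left to right into intervals $B_1,\dots,B_r$, where $B_l$ has the size and the
label of $P_l$. Then
\[
\sum_{l}g(B_l)\leqslant\sum_{l}\sum_{x\in B_l}(x-a_l)^2
\leqslant\sum_{l}\sum_{x\in P_l}(x-a_l)^2=\sum_{l}g(P_l).
\]
For the first inequality, either $a_l\in B_l$, or the point $a_l\in E_i$ lies
beyond one end of the interval $B_l$, and that end is a better center. The
second is the rearrangement inequality, with each $a_l$ listed $|P_l|$ times.
Some least-cost partition therefore consists of intervals, and the proof of
Proposition~\ref{prop:bellman} applies to $g$.

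It remains to compute the costs. With $\mu_{j,i}$ the mean of $\CC_{j,i}$,
\[
g(\CC_{j,i})=c_{j,i}+(i-j+1)\min_{l\in[\![j,i]\!]}(x_l-\mu_{j,i})^2 .
\]
For fixed $i$, the means $\mu_{j,i}\in[x_j,x_i]$ increase with $j$. Merging
their list with $x_1,\dots,x_i$ finds a nearest point for each of them, and so
all the values $g(\CC_{j,i})$, in $O(N)$ time and space. Doing this at the start
of iteration $i$ of Algorithm 1, and reusing the space, preserves both bounds.
\hfill$\square$

\end{document}
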